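# A Fourth-Root Law for Delay-agnostic Coordinate Updates with Block-dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

The delay-agnostic asynchronous coordinate update (DEGAS) of Wu et al. (2023) finds the fixed point of any Euclidean pseudo-contraction, provided that the delays are independent of the sampled blocks. We ask how much contraction it needs without this proviso. With $n$ workers and $m$ blocks, we prove that the critical modulus has order $\max\{n^{-1/4},m^{-1/2}\}$, and that it is asymptotic to $(4n)^{-1/4}$ when $\sqrt n\ll m\ll n$. Above this order, DEGAS can diverge almost surely even on a strongly convex quadratic. We also show that two workers can make DEGAS diverge on a contractive Douglas–Rachford operator, however strongly the operator is damped.

## 1 Introduction

Large fixed-point problems $\mathbf x=\mathrm T(\mathbf x)$, with $\mathbf x=(x_1,\dots,x_m)$, are often solved one block at a time. In DEGAS (Wu et al., 2023), each of $n$ workers repeatedly receives the iterate from a master, samples a block $i$, and evaluates $\mathrm T_i$ at its copy $\mathbf x^w$. When the result arrives, the master overwrites the block:
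$$x_i\leftarrow \mathrm T_i(\mathbf x^w).\tag{1}$$
No parameter has to be tuned to the delays, and any Euclidean contraction modulus $c<1$ suffices.

This guarantee assumes that delays and blocks are independent. Wu et al. point out that the assumption can fail, and it does. In one experiment, Sun et al. (2017) measured average delays of 351, 115 and 28 on three blocks. This paper asks: *if the order in which workers return may depend on the blocks they have sampled, for which $c$ does DEGAS still converge?*

### 1.1 Related work

In the classical model, an adversary chooses both blocks and delays. A linear iteration with matrix $A$ then converges for all schedules exactly when the spectral radius of $|A|$ is below one (Chazan & Miranker, 1969). For nonlinear operators, contraction in a block-maximum norm suffices (Bertsekas, 1983). In terms of the Euclidean modulus, this gives the condition $c<m^{-1/2}$, which Hadamard matrices show to be sharp in that model. To our knowledge, it is the only previously available condition on $c$ that covers (1) under arbitrary block-dependent delays.

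Random sampling permits weaker assumptions on the operator when the schedule is independent of the samples (Avron et al., 2015; Peng et al., 2016; Wu et al., 2023; Carson & Ma, 2026). Sun et al. (2017) and Cheung et al. (2021a) relax independence for coordinate descent, and Cheung et al. (2021b) construct schedules that stall it. Alistarh et al. (2018) analyze SGD against a scheduler that sees all coin flips, which is the type of scheduler used here. These analyses of dependent schedules concern methods that *add* a correction to the current iterate, and their guarantees restrict the delays or tie the step-size to them. They do not apply to (1).

### 1.2 Contribution

i) We prove that DEGAS converges under every scheduler if $c<\frac14 n^{-1/4}$. This condition involves neither the delays nor the number of blocks.

ii) We prove that the order $\max\{n^{-1/4},m^{-1/2}\}$ is optimal, already for symmetric linear operators. For $\sqrt n\ll m\ll n$, we also find the exact constant.

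iii) We give a two-worker, two-block example in which no damping of $\mathrm T$ prevents divergence. Independence therefore cannot be removed from the results of Wu et al. (2023), even for the smallest systems.

### Notation and Preliminaries

We write $[m]=\{1,\dots,m\}$ and use $\|\cdot\|$ for the Euclidean norm. A measurable operator $\mathrm T$ is *pseudo-contractive with modulus* $c\in(0,1)$ if there is a point $\mathbf x^\star$ such that $\|\mathrm T(\mathbf x)-\mathbf x^\star\|\le c\|\mathbf x-\mathbf x^\star\|$ for all $\mathbf x$.

We use the one-sided maximal inequality of Hardy & Littlewood (1930). For non-negative $f(0),\dots,f(K)$,
$$\sum_{k=0}^K Mf(k)^2\le 4\sum_{k=0}^K f(k)^2,\qquad Mf(k):=\max_{0\le b\le k}\frac{1}{k-b+1}\sum_{l=b}^k f(l).\tag{2}$$

## 2 Algorithm and main result

### 2.1 Algorithm

We leave DEGAS unchanged and only make its timing explicit. A *job* is a block index together with the result computed for it. At time $k$, the master holds $\mathbf x(k)$ and $n-1$ workers hold pending jobs. Step $k$ is as follows.

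1. The remaining worker reads $\mathbf x(k)$, draws $\xi(k)\in[m]$, and creates the job $(\xi(k),\mathrm T_{\xi(k)}(\mathbf x(k)))$.
2. A *scheduler* selects one of the $n$ workers. Its job is written by (1), which gives $\mathbf x(k+1)$. This worker is the next to read.

The point $\mathbf x(0)$ is deterministic, and the $n-1$ initial jobs are computed from it.

**Assumption 1.** Let $\mathcal F_k$ contain everything that precedes the draw $\xi(k)$. Then $\xi(k)$ is uniform on $[m]$ and independent of $\mathcal F_k$.

This assumption is in force throughout. The scheduler may use all past and present draws, but not future ones. In particular, computation times may depend on the block, the worker and the data. A scheduler is *fair* if it almost surely selects every worker infinitely often.

**Definition 1 (Critical modulus).** Let $c^\star(n,m)$ be the supremum of those $c\in(0,1)$ for which $\mathbf x(k)\to\mathbf x^\star$ almost surely, for all block dimensions, all pseudo-contractions with modulus $c$, all initial points and all schedulers.

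### 2.2 Convergence analysis

**Theorem 1.** *Let $\mathrm T$ be pseudo-contractive with modulus $c$. Under every scheduler, $\mathbf x(k)\to\mathbf x^\star$ almost surely if one of the following holds:*

$$\text{(a) } c^2m<1,\qquad \text{(b) } c^2n<1,\qquad \text{(c) } \theta:=12c^2\big(1+\sqrt{n-1}\big)<1.$$

*Under* (c), *moreover,*
$$\sum_{k=0}^\infty \mathbb E\|\mathbf x(k)-\mathbf x^\star\|^4\le \frac{324\,mn}{(1-\theta)^2}\,\|\mathbf x(0)-\mathbf x^\star\|^4.\tag{3}$$

*Proof.* See Appendix A.

Condition (a) is the classical one, and (b) follows from a second-moment count. The main assertion is (c), whose proof uses fourth moments and (2). We bound a sum over $k$ because a stale job can arrive arbitrarily late.

**Theorem 2.** *Let $q\ge256$ be a power of two, $m>q$ and $n\ge7q^2$. There are a symmetric linear operator on $\mathbb R^m$ with norm $2/\sqrt q$, an initial point and a fair scheduler such that $\sup_k\|\mathbf x(k)\|=\infty$ almost surely.*

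*Proof.* See Appendix B.

Together, these results determine the order of the critical modulus.

**Theorem 3 (Fourth-root law).** *For all $n,m\ge1$,*
$$\tfrac14\nu\le c^\star(n,m)\le27\nu,\qquad \nu:=\max\{n^{-1/4},m^{-1/2}\}.$$

*Proof.* Condition (a) gives $c^\star\ge m^{-1/2}$. If $c<\frac14n^{-1/4}$, then (b) holds for $n\le256$ and (c) holds for $n>256$. This proves the lower bound.

The upper bound is trivial if $\nu\ge1/27$. Otherwise, let $q$ be the largest power of two not exceeding $\nu^{-2}/\sqrt7$. Then Theorem 2 applies and $2/\sqrt q<5\nu$. ∎

**Remark 1 (Intuition for the exponent).** By writing $q$ stale values with suitable signs, the scheduler can amplify one output by $c\sqrt q$. Writing a value uses it up, so about $q$ copies of this output are needed in return. While the scheduler waits for them, each of the $q$ input blocks is drawn about $q$ times, and all these jobs must be held back. Hence $n\approx q^2$, and amplification begins at $c\approx n^{-1/4}$. Theorem 1 shows that no strategy does better by more than a constant factor.

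#### 2.2.1 The exact constant

**Theorem 4.** *Let $n\to\infty$ and $m/\sqrt n\to\infty$. Then $\limsup\,(4n)^{1/4}c^\star(n,m)\le1$. If also $m/n\to0$, then*
$$c^\star(n,m)=(1+o(1))\,(4n)^{-1/4}.$$

*Proof.* See Appendix C.

The number 4 in this theorem is the constant in (2).

## 3 Applications

### 3.1 Delay-agnostic asynchronous BCD

Consider minimizing $f(\mathbf x)+\sum_i r_i(x_i)$, where $f$ is $\mu$-strongly convex and $L$-smooth, and each $r_i$ is proper, closed and convex. The block-coordinate descent (BCD) variant of DEGAS uses
$$\mathrm T_i(\mathbf x)=\operatorname{prox}_{\gamma r_i}(x_i-\gamma\nabla_if(\mathbf x)).$$

**Corollary 1.** *Let $\gamma=2/(\mu+L)$. The method converges almost surely under every scheduler if $L/\mu\le1+\nu/2$. If $\nu<1/27$, it diverges almost surely under a fair scheduler on some quadratic with $L/\mu\le1+12\nu$.*

*Proof.* With this step-size, $\mathrm T$ is a contraction with modulus $(L-\mu)/(L+\mu)$. In the first case this is below $\nu/4$, so Theorem 3 applies.

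For the second case, take the operator from the proof of Theorem 3. Its extreme eigenvalues are $\pm c$ with $c\le\min\{1/8,5\nu\}$. Set $f(\mathbf x)=\frac12\langle\mathbf x,(\mathrm{Id}-\mathrm T)\mathbf x\rangle$ and $r_i=0$. Then $\gamma=1$ and $L/\mu=(1+c)/(1-c)\le1+12\nu$. ∎

### 3.2 Douglas–Rachford splitting with two workers

Theorem 2 needs many workers. When $c$ is close to one, two suffice. Let $R_\varepsilon$ be the rotation of $\mathbb R^2$ by $\varepsilon$. The Douglas–Rachford operator of two lines at angle $\varepsilon$ is
$$\mathrm T=\tfrac12(\mathrm{Id}+R_{2\varepsilon})=\cos\varepsilon\,R_\varepsilon.$$
It is $1/2$-averaged and contractive (Bauschke et al., 2014).

**Theorem 5.** *Let $n=m=2$, $\varepsilon=\arctan10^{-3}$ and $\mathbf x(0)\ne0$. For every $\gamma\in(0,1]$, there is a fair scheduler under which DEGAS with the operator $\mathrm{Id}+\gamma(\mathrm T-\mathrm{Id})$ is almost surely unbounded.*

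*Proof.* See Appendix D.

## 4 Conclusion

Random sampling helps DEGAS even against a scheduler that sees the samples. It replaces the classical threshold $m^{-1/2}$ by one of order $\max\{n^{-1/4},m^{-1/2}\}$. The full range $c<1$, however, requires an assumption on the schedule. Our counterexamples use adversarial delays that are finite but not uniformly bounded, so they do not predict how often divergence occurs in practice. The exact constant remains open when $m$ is of order $n$ or larger.

## A Proof of Theorem 1

Translate so that $\mathbf x^\star=0$, and put $V(k)=\|\mathbf x(k)\|^2$. A *value* $v$ is either a block of $\mathbf x(0)$ or the result of a job. Different jobs count as different values. The *energy* $e_v$ is the squared norm of $v$. A value is *born* at the first time $b_v$ at which it is part of the iterate, and it is *live* from then until it is overwritten. Thus $V(k)$ is the total energy of the values live at time $k$.

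For $v$ live at time $k$, let $a_v(k)$ count the draws of its block at steps $b_v,\dots,k-1$. The jobs created by these draws are all still pending, since writing any of them would have overwritten $v$. Hence
$$\sum_{v\text{ live at }k}a_v(k)\le n-1.\tag{4}$$

Let $u(k)$ be the energy of the job created at step $k$. Since $\sum_i\|\mathrm T_i(\mathbf x(k))\|^2\le c^2V(k)$,
$$\mathbb E[u(k)\mid\mathcal F_k]\le\frac{c^2V(k)}m,\qquad \mathbb E[u(k)^2\mid\mathcal F_k]\le\frac{c^4V(k)^2}m.\tag{5}$$
On a finite horizon all energies are deterministically bounded, so the expectations below are finite.

### A.1 Proof under (a) or (b)

Under (a), $\mathrm T$ shrinks the norm $\max_i\|x_i\|$ by the factor $c\sqrt m<1$, so the iterates are bounded. Almost surely every block is drawn infinitely often, and at most $n-1$ jobs are never written. For each $t$, therefore, all live values eventually come from reads after time $t$. The limit superior of $\max_i\|x_i(k)\|$ is thus at most $c\sqrt m$ times itself, so it is zero.

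Under (b), note from (4) that the block of a value is drawn at most $n$ times while the value is live. The initial blocks and jobs have total energy at most $nV(0)$. By (5),
$$\frac1m\sum_{k\le K}\mathbb EV(k)=\mathbb E\sum_{k\le K}\|x_{\xi(k)}(k)\|^2\le n\Big(nV(0)+\frac{c^2}m\sum_{k\le K}\mathbb EV(k)\Big).$$
Hence $\sum_k\mathbb EV(k)<\infty$, which implies almost sure convergence.

### A.2 Proof under (c)

Fix $K=Rm$ with $R\in\mathbb N$, and define
$$\|f\|_K^2=\frac1m\mathbb E\sum_{k=0}^Kf(k)^2,\qquad S^2=\mathbb E\sum_ve_v^2.$$
The second sum covers the initial blocks, the initial jobs, and the jobs created before time $K$. By (5),
$$S\le\sqrt{1+(n-1)c^4}\;V(0)+c^2\|V\|_K.\tag{6}$$

Fix $\lambda>1$. Call a live value *guarded* at time $k$ if
$$k-b_v+1\le\lambda m\,a_v(k).$$
Write $V=F+U$, where $F(k)$ is the energy of the guarded values and $U(k)$ is that of the other live values. Step 1 bounds $F$, Steps 2 and 3 bound $U$, and Step 4 combines the bounds.

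**Step 1.** Fix a sample path. Let $G_v$ be the sum of $F(k)$ over the times $k\le K$ at which $v$ is guarded. Expanding the square gives
$$G_v^2\le2\sum_{k:\,v\text{ guarded}}F(k)\sum_{l=b_v}^kF(l)\le2\lambda m\sum_{k:\,v\text{ guarded}}F(k)\,MF(k)\,a_v(k).$$
Sum over $v$, and apply (4), Cauchy–Schwarz and (2):
$$\sum_vG_v^2\le2\lambda m(n-1)\sum_kF(k)\,MF(k)\le4\lambda m(n-1)\sum_kF(k)^2.$$
Also, $\sum_kF(k)^2=\sum_ve_vG_v$. A second use of Cauchy–Schwarz yields $\sum_kF(k)^2\le4\lambda m(n-1)\sum_ve_v^2$. Therefore
$$\|F\|_K\le2\sqrt{\lambda(n-1)}\,S.\tag{7}$$

**Step 2.** Assign time $k$ to epoch $\lceil k/m\rceil$. Let $Y_r$ be the total energy born in epoch $r$, so that $Y_0=V(0)$. Put $Y^2=\mathbb E\sum_{r=0}^RY_r^2$.

For $v$ born in epoch $r$, let $\mathcal E_{v,s}$ be the event that its block is drawn fewer than $(s+1)/\lambda$ times at steps in $[rm,(r+s-1)m)$. If $v$ is live and unguarded at a time $k$ in epoch $r+s$, then $\mathcal E_{v,s}$ occurs, because $k-b_v+1\le(s+1)m$.

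The values born in epoch $r$ are known at time $rm$. Given $\mathcal F_{rm}$, each $\mathcal E_{v,s}$ has the same binomial probability $p_s$, with $p_0=p_1=1$. For $s\ge2$, Markov's inequality applied to $\lambda^{-X}$, where $X\sim\mathrm{Bin}((s-1)m,1/m)$, gives
$$p_s\le\lambda^{2/\lambda}\exp\Big(-\frac{\lambda-1-\ln\lambda}{\lambda}(s-1)\Big).\tag{8}$$

Let $U_{r,s}=\sum e_v\mathbf 1_{\mathcal E_{v,s}}$, summed over the values born in epoch $r$. Since $U_{r,s}^2\le Y_rU_{r,s}$, conditioning gives $\mathbb EU_{r,s}^2\le p_s\mathbb EY_r^2$. For $k$ in epoch $t$, we have $U(k)\le\sum_{s=0}^tU_{t-s,s}$. Each epoch contains at most $m$ times, so the triangle inequality gives
$$\|U\|_K\le Y\sum_{s\ge0}\sqrt{p_s}.\tag{9}$$

**Step 3.** For $r\ge1$, let $I_r=[(r-1)m,rm)$. A value born in epoch $r$ was either created at a step in $I_r$ or was pending at time $(r-1)m$. Let $O_r$ be the energy of the values of the second kind, and put $\bar u(k)=\mathbb E[u(k)\mid\mathcal F_k]$. Then
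$$Y_r\le O_r+\sum_{k\in I_r}\bar u(k)+\sum_{k\in I_r}\big(u(k)-\bar u(k)\big).$$

Each $O_r$ has at most $n-1$ terms, and each value is born at most once. Hence $\mathbb E\sum_rO_r^2\le(n-1)S^2$.

By (5), each of the other two sums has second moment at most $\frac{c^4}m\mathbb E\sum_{k\in I_r}V(k)^2$. For the first we use Cauchy–Schwarz, and for the second the orthogonality of martingale differences. Thus
$$Y\le V(0)+\sqrt{n-1}\,S+2c^2\|V\|_K.\tag{10}$$

**Step 4.** Take $\lambda=9$. Then (8) gives $\sqrt{p_s}\le1.3e^{-0.32(s-1)}$ for $s\ge2$, so $\sum_s\sqrt{p_s}<6$. By (7), (9) and (10),
$$\|V\|_K\le6V(0)+12\sqrt{n-1}\,S+12c^2\|V\|_K.$$
Condition (c) implies $(n-1)c^4\le1$. Substituting (6), we obtain
$$(1-\theta)\|V\|_K\le\big(6+12\sqrt{2(n-1)}\big)V(0)\le18\sqrt n\,V(0).$$
Letting $K\to\infty$ proves (3), and hence almost sure convergence. ∎

## B Proof of Theorem 2

All our divergence proofs use the following consequence of the strong law for martingale differences.

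**Lemma 1.** *Suppose that $W_{r+1}\ge W_r+\Delta_r$. If, given the past, $\Delta_r$ has mean at least a fixed positive constant and uniformly bounded second moment, then $W_r\to\infty$ almost surely.*

Let $H$ be the Sylvester–Hadamard matrix of order $q$. It is symmetric, has entries $\pm1$, and satisfies $H^2=qI$. Put
$$A=\frac2qH,\qquad z=(x_1,\dots,x_q),\qquad \mathrm T(\mathbf x)=(Az,0).$$
The norm of $\mathrm T$ is $c=2/\sqrt q$. Take any $z(0)\ne0$.

Blocks $1,\dots,q$ are *active*, and the others are *inert*. A worker is *parked* if its job is on an inert block. The scheduler uses three operations.

- To *park* a worker, it selects that worker until it is parked. This may change $z$.
- To *reserve* a job, it stops selecting the worker that holds it.
- In a *sequential run*, it either writes the newest job, or reserves it and selects a parked worker. The second choice leaves $z$ unchanged.

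The schedule consists of rounds. A round starts with one worker about to read, all others parked, and $s:=\|z\|_\infty>0$. Step 1 collects a stock of jobs, Step 2 amplifies it, and Step 3 closes the round.

**Step 1.** In a sequential run, writing a job on an active block $i$ replaces $z_i$ by $(Az)_i$. Call the resulting vector $M_iz$. Since all entries of $A$ have magnitude $2/q$,
$$\|z\|_\infty/(2q)\le\|M_iz\|_\infty\le2\|z\|_\infty.\tag{11}$$
The left inequality follows by solving $(M_iz)_i=\sum_jA_{ij}z_j$ for $z_i$.

Call a job on block $j$, computed from $z$, *large* if $|(Az)_j|\ge q^{-2}\|z\|_\infty$. Suppose this inequality fails. Since $\|z-Az\|\ge\|z\|/2$, some $i$ satisfies $|z_i-(Az)_i|\ge\|z\|_\infty/(2\sqrt q)$. Then
$$|(AM_iz)_j|\ge(q^{-3/2}-q^{-2})\|z\|_\infty\ge q^{-2}\|M_iz\|_\infty.$$
From any state, a large job on a prescribed block therefore appears within two active draws with probability at least $q^{-2}$.

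In a sequential run, reserve $2q$ large jobs on each active block, one at a time. Let $D$ be the number of active draws used. Comparison with geometric waiting times shows that $\mathbb ED\le4q^4$ and that $\mathbb ED^2$ is bounded independently of $z$. By (11), all these jobs have magnitude at least
$$\delta=q^{-2}(2q)^{-D}s.$$
On each block, keep $q$ of them with a common sign. Keep one further job as a *backup*.

Continue the run. For a uniformly drawn active block $i$,
$$\mathbb E\|M_iz\|^2\le\Big(1-\frac{1-c^2}q\Big)\|z\|^2,$$
so an uninterrupted run tends to zero almost surely. In finite time, we can thus reserve $q$ jobs of magnitude at most $\delta/2$ on each active block. At most $3q^2$ parked workers have been used.

We now have a *stock with gap* $g=\delta/2$. This means that each active block has $q$ high and $q$ low reserved jobs, with every high value exceeding every low value on that block by at least $g$. Cancel all reservations except the stock and the backup.

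**Step 2.** A *generation* replaces the stock by one with twice the gap. It uses the sign-matching idea of Chazan & Miranker (1969). For each $i\in[q]$ and each sign $\sigma\in\{+1,-1\}$, do the following.

1. Park all workers whose jobs are unreserved.
2. For each $j\in[q]$, write one old stock job on block $j$. Choose a high job if $\sigma A_{ij}>0$ and a low job otherwise. Leave the newly created jobs pending, and call the resulting vector $z^{i,\sigma}$.
3. Select parked workers until they have created $2q^2$ active jobs. Reserve $q$ of these that lie on block $i$. If there are fewer than $q$, declare failure and go to Step 3.

At most $4q^2+1$ jobs are reserved at any time, so there are enough parked workers. A generation uses exactly $q$ high and $q$ low jobs on each block. The jobs reserved in item 3 all have the value $(Az^{i,\sigma})_i$, and
$$(Az^{i,+})_i-(Az^{i,-})_i\ge\sum_j|A_{ij}|\,g=2g.$$
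They therefore form a stock with gap $2g$.

In item 3, the number of jobs on block $i$ is $\mathrm{Bin}(2q^2,1/q)$. By the Chernoff bound, it is below $q$ with probability at most $e^{-q/4}$. Perform $q^6$ generations. The probability of any failure is at most $2q^7e^{-q/4}\le1/2$.

**Step 3.** Let $\chi$ be the indicator that all generations succeeded. If $\chi=1$, choose a stock job of magnitude at least $2^{q^6}\delta/4$. Otherwise, choose the backup. Select every other worker at least once, and continue until it is parked. Then write the chosen job.

This starts a new round, whose initial norm $s'$ satisfies
$$\ln s'\ge\ln s+\Delta,\qquad \Delta=\chi q^6\ln2-\ln(4q^2)-D\ln(2q).$$
Given the past, $\Delta$ has uniformly bounded second moment, and its mean is at least
$$\tfrac12q^6\ln2-\ln(4q^2)-4q^4\ln(2q)\ge1.$$

To reach the first round, select only the worker that drew $\xi(0)$ until it holds a large job, and then close as above with that job. Every round is almost surely finite and selects every worker, so the scheduler is fair. Lemma 1 completes the proof. ∎

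## C Proof of Theorem 4

### C.1 Convergence when $m=o(n)$

We use the notation of Appendix A.2, with any $\lambda>1$. Only $m$ values are live, so $U(k)^2$ is at most $m$ times the sum of $e_v^2$ over the unguarded live values. Conditioning as in Step 2 gives
$$\|U\|_K^2\le mS^2\sum_sp_s\le C_\lambda mS^2,$$
where $C_\lambda$ depends only on $\lambda$, by (8). Together with (6) and (7), this bounds $\|V\|_K$ uniformly in $K$ whenever
$$c^2\big(2\sqrt{\lambda n}+\sqrt{C_\lambda m}\big)<1.$$
Let $n\to\infty$ and then $\lambda\downarrow1$. We obtain $\liminf\,(4n)^{1/4}c^\star(n,m)\ge1$.

### C.2 Divergence when $m/\sqrt n\to\infty$

Step 1 defines the operator, Step 2 describes a generation, and Step 3 assembles the rounds. Fix $\epsilon\in(0,1)$ and $J>e$. Implied constants may depend on both.

**Step 1.** Put
$$N=(1-\epsilon)n,\qquad q=\lfloor J\sqrt N\rfloor,\qquad \ell_t=\min\{q,\lfloor N/t\rfloor\}.$$
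Let $\Lambda$ be the largest eigenvalue of the symmetric matrix $(\mathbf 1_{tj\le N})_{t,j\in[q]}$. Let $w\ge0$ be a corresponding eigenvector with $\max_jw_j=1$. Then $\sum_{j\le\ell_t}w_j=\Lambda w_t$.

Test this matrix on the vector with entries $j^{-1/2}\mathbf 1_{j\ge\sqrt N/J}$. Passing from Riemann sums to integrals gives
$$\liminf_{n\to\infty}\frac\Lambda{\sqrt N}\ge\frac1{2\ln J}\int_{1/J}^J\int_{1/J}^{1/u}\frac{dv\,du}{\sqrt{uv}}\ge2-\frac2{\ln J}.\tag{12}$$

Let each block be a copy of $\mathbb C=\mathbb R^2$. The active part is now $z=(x_1,\dots,x_{q+1})$, and $\mathrm T$ is zero on the remaining blocks, which exist for large $n$.

Block $q+1$ serves as a *pointer*. With $\omega=e^{2\pi\mathrm i/q}$, let $t(z)$ be the $t\in[q]$ for which $x_{q+1}$ is a positive multiple of $\omega^t$. Set $t(z)=1$ if there is no such $t$. With $c_0^2=(1+\epsilon)/\Lambda$, define
$$\mathrm T_j(\mathbf x)=c_0\|z\|\cdot\begin{cases}1,&j=t(z),\\ 1/n,&j\in[q],\ j\ne t(z),\\ \omega^{t(z)+1}/n,&j=q+1.\end{cases}$$
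This operator is pseudo-contractive with modulus $c_0\sqrt{1+q/n^2}$. Every active job has magnitude at least $c_0\|z\|/n$, where $z$ is the vector it read. In particular, if $z(0)\ne0$, then $z$ never vanishes.

**Step 2.** A *stock of level* $g$ consists of one reserved job on each block $j\in[q]$, with energy at least $gw_j$. Given such a stock, a generation proceeds as follows.

Park the unreserved workers. In a sequential run, reserve one pointer job in each of the $q$ directions. This is possible because each written pointer job advances the pointer by one. Park the unreserved workers again, and write the $q$ stock jobs.

Then perform phases $t=1,\dots,q$. In phase $t$, write the pointer job with direction $\omega^t$, wait until block $t$ is drawn, and reserve that job. While waiting, write only unreserved jobs outside the set of blocks $B_t=[\ell_t]\cup\{q+1\}$. Declare failure if no such job exists.

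Since $\ell_t$ is non-increasing, blocks $1,\dots,\ell_t$ still hold their stock values during phase $t$. The job reserved in that phase therefore has energy at least
$$c_0^2\,g\sum_{j\le\ell_t}w_j=(1+\epsilon)gw_t.$$
A successful generation thus multiplies the level by $1+\epsilon$.

We next bound the probability of failure. During the phases, at most $q+1$ jobs are reserved, and $q$ jobs were created while the stock was written. Failure in phase $t$ therefore requires at least $n-2q-1$ draws in $B_t$ during the first $t$ waits.

The number of such draws is dominated by a sum of $t$ independent geometric variables, each with mean $\ell_t+1=O(\sqrt n)$. The sum has mean at most $N+q$, so failure requires a deviation of at least $\epsilon n/2$ for large $n$. By Bernstein's inequality for sub-exponential variables, this has probability $e^{-\Omega(\sqrt n)}$.

**Step 3.** Use rounds as in Appendix B, now with $s=\|z\|$. In a sequential run, reserve one job on each block in $[q]$ and one active backup job. The number $D$ of active draws has mean at most $(q+1)^2$ and uniformly bounded second moment. All these jobs have magnitude at least $\delta=(c_0/n)^Ds$, so we have a stock of level $\delta^2$.

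Perform $n^2$ generations. For large $n$, they all succeed with probability at least $1/2$. Close the round with the largest stock job after success, or with the backup after failure. With $\chi$ indicating success,
$$\ln s'\ge\ln s+\tfrac12\chi n^2\ln(1+\epsilon)-D\ln(n/c_0).$$
The expected gain has order $n^2$ and the expected loss is $O(n\ln n)$. The first round is reached as in Appendix B, using any active job. For large $n$, Lemma 1 gives almost sure divergence.

By (12),
$$\limsup\,2\sqrt n\,c^\star(n,m)^2\le\frac{1+\epsilon}{\sqrt{1-\epsilon}\,(1-1/\ln J)}.$$
Letting $\epsilon\downarrow0$ and $J\to\infty$ completes the proof. ∎

## D Proof of Theorem 5

Identify $\mathbf x$ with $x_1+\mathrm ix_2$. Put $\eta=10^{-3}$ and $h=\gamma\sin\varepsilon\cos\varepsilon\le\eta$. The damped operator is multiplication by $1+h(\mathrm i-\eta)$. Step 1 studies one worker running alone, and Step 2 lets the two workers take turns.

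**Step 1.** An update without delay maps $\mathbf x\neq0$ to $\mathbf x(1+h\zeta)$, where $|\zeta|\le2$ and $\mathbb E[\zeta\mid\mathbf x]=(\mathrm i-\eta)/2$. Recall that $|\ln(1+y)-y|\le|y|^2$ for $|y|\le1/2$. The increments of $\ln\|\mathbf x\|$ and of the unwrapped argument $\varphi$ are therefore at most $3h$ in magnitude, and
$$\mathbb E[\Delta\varphi\mid\mathbf x]\ge h/4,\qquad \mathbb E[\Delta\ln\|\mathbf x\|\mid\mathbf x]\ge-5h\eta.\tag{13}$$

Fix a target block $j$, and call $\mathbf x$ *aligned* if $|x_j|\ge0.9\|\mathbf x\|$. Run one worker until it draws $j$ at an aligned point, and hold that last job back. Let $\sigma$ be the number of draws, including the last, and let $\rho$ be the norm of the final iterate. The held job has magnitude at least $(0.9-2h)\rho\ge0.89\rho$.

The number $Q$ of aligned points visited has mean at most 2, since each ends the run with probability $1/2$. The aligned directions form two antipodal arcs, and a single update cannot jump over either. Hence $\varphi$ never advances by more than $\pi(Q+1)+3h$, even if the last job is counted as written. Optional stopping and (13) give
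$$\tfrac h4\,\mathbb E\min\{\sigma,t\}\le3\pi+3h<10\quad\text{for all }t.$$
Thus $\mathbb E\sigma\le40/h$ from every nonzero starting point. By the Markov property, $\sigma$ has uniformly geometric tails.

Let $Z$ be the change of $\ln\|\mathbf x\|$ during the run. Since $|Z|\le3h\sigma$, its second moment is uniformly bounded. Optional stopping, with a correction of $3h$ for the unwritten job, gives
$$\mathbb EZ\ge-5h\eta\,\mathbb E\sigma-3h\ge-0.203.$$

**Step 2.** In each round, one worker runs as in Step 1 while the other holds a job. The target is the block on which that held job does *not* lie. When the run stops, write the older held job and exchange the roles of the workers. The first runner is the worker that drew $\xi(0)$. Rounds are almost surely finite, so this scheduler is fair.

Let $\rho_r$ and $Z_r$ be the quantities from Step 1 in round $r$. At the start of round $r+1$, one coordinate has magnitude at least $0.9\rho_r$. For $r\ge2$, the other has just received the job held since round $r-1$, of magnitude at least $0.89\rho_{r-1}$. The squared norm is therefore at least $2(0.89)^2\rho_r\rho_{r-1}$.

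Consequently, $W_r=2\ln\rho_r+\ln\rho_{r-1}$ satisfies
$$W_{r+1}\ge W_r+\ln\big(2(0.89)^2\big)+2Z_{r+1}.$$
The added terms have conditional mean at least $0.46-0.406>0$. By Lemma 1, $W_r\to\infty$ almost surely, so the iterates are unbounded. ∎
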